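\documentclass[12pt]{iopart}
\usepackage{amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\argmax}{{\rm argmax}}
\newcommand{\pf}{\noindent{\em Proof.}~}
\newcommand{\qed}{\hfill$\square$\vspace*{3mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Batch minority games with many strategies]{Volatility and strategy frequencies of batch minority games with many strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The existing stationary solution of the batch minority game with $S$ strategies per agent covers the ergodic regime, and gives the volatility $\sigma$ only approximately. We study the fake history batch game without decision noise for large $S$. The number of agents is sent to infinity first, and our error bounds are uniform in time. For unbiased initial conditions we prove that $\sigma^2=(1+o(1))(1+2\ln S/\alpha)$ as $S\to\infty$, uniformly in $\alpha>0$ and in $t\geq1$. When $\alpha$ is of order $\ln S$ and the initial valuations are Gaussian with width $O(\sqrt{\ln S})$, we find the nonergodic stationary state. Its volatility, bid covariances and strategy frequencies follow from one cubic equation, up to errors that vanish as a power of $S$. In this state $\alpha(\sigma^2-1)$ equals, to leading order, twice the average entropy of the agents' strategy frequencies. Unbiased agents use all their strategies almost equally often there, in contrast to the one or two strategies seen in simulations at small $S$.
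\end{abstract}

\section{Introduction}

In the minority game (MG) \cite{CZ,book1,book2}, $N$ agents react to $\alpha N$ possible pieces of public information, each using the best of $S$ fixed random strategies. The model is known above all for the way in which the volatility $\sigma$ of the total bid depends on $\alpha$. This curve has proved harder to calculate than the static order parameters, because it involves correlations at short time lags.

For $S=2$, Heimel and Coolen \cite{HC} obtained the statics of the batch MG in the ergodic regime $\alpha>\alpha_c$, an approximation for $\sigma$ in that regime, and the leading behaviour of $\sigma$ as $\alpha\to0$. Shayeghi and Coolen \cite{SC} extended the ergodic theory to all $S$ by calculating the frequencies with which agents use their strategies; see also \cite{MCZ,DPS}. They left open the stationary states below $\alpha_c(S)$ and the non-persistent order parameters. They also reported an unexplained observation for $S\leq6$: after an unbiased start in the nonergodic regime, agents used only one or two strategies. Other approaches to the volatility rest on a continuous time treatment of the on-line game \cite{MC}, on crowd--anticrowd approximations \cite{HJJH}, or on replacing the decision rule by a spherical one \cite{GCS}. Since $\alpha_c(S)$ grows roughly as $S/2$ \cite{MCZ,SC}, the unsolved regime widens with $S$.

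We show here that large $S$ also makes the dynamics solvable. We treat the batch MG without decision noise, and take $N\to\infty$ before all other limits. For unbiased initial conditions we prove that
\be
\sigma^2=\Big(1+\frac{2\ln S}{\alpha}\Big)(1+o(1))\qquad(S\to\infty),
\label{eq:headline}
\ee
uniformly in $\alpha$ and in time $t\geq1$. The market thus becomes volatile at $\alpha$ of order $\ln S$, far below $\alpha_c(S)$. In a window around this scale, and for Gaussian initial valuations that are not too wide, we determine the stationary bid covariances and strategy frequencies, including their dependence on the initial conditions. In that window $\ln S$ in (\ref{eq:headline}) is replaced by the entropy of the strategy frequencies, up to $O(\ln\ln S)$. Time-translation invariance and decay of memory are not assumed.

The limit $N\to\infty$ is taken with established tools: Gaussian conditioning \cite{Bolt,BM} and tree expansions \cite{BLM} (see \cite{LWF} for general universality results). The geometry resembles that of greedy encoding with sparse regression codes \cite{VST}, where one also picks the best aligned vector from each of many random groups. There each group is used once, so independence is automatic. In the MG the same strategies are used forever, and our main task is to control the resulting feedback at all times.

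Sections 2 and 3 contain the definitions and the results. Section 4 describes the effective agent in a form that needs no response function. In section 5 we reduce its solution to showing that strategies are rarely repeated, and in section 6 we prove this. Section 7 derives the theorems and section 8 works out their consequences. Two appendices contain the limit $N\to\infty$ and some Gaussian estimates.

\section{Definitions}

There are $N$ agents and $p$ information patterns, with $p/N\to\alpha\in(0,\infty)$. Agent $i$ has strategies $R^{ia}\in\{-1,1\}^p$, $a=1,\ldots,S$, whose entries are independent and uniform. At time $t$ it plays the strategy $a_i(t)$ with the largest valuation $v_{ia}(t)$. With unit learning rate, the batch dynamics is
\be
\fl\qquad
v_{ia}(t+1)=v_{ia}(t)-\frac{1}{\sqrt N}\sum_{\mu=1}^pR^{ia}_\mu A_\mu(t),\qquad
A_\mu(t)=\frac{1}{\sqrt N}\sum_{j=1}^NR_\mu^{ja_j(t)}.
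\label{eq:game}
\ee
We take $v_{ia}(0)=\Delta b_{ia}$ and $a_i(0)=\argmax_a\,b_{ia}$, where $\Delta\geq0$ and the $b_{ia}$ are independent standard Gaussians. The case $\Delta=0$ is the unbiased start, with a uniformly random first move. Later ties may be broken in any way.

The bid covariance and the strategy correlation are
\be
\fl\qquad
\Xi_{tt'}=\lim_{N\to\infty}\frac1p\sum_\mu A_\mu(t)A_\mu(t'),\qquad
C_{tt'}=\lim_{N\to\infty}\frac1N\sum_i\delta_{a_i(t),a_i(t')}.
\ee
The average bid vanishes by sign symmetry. The volatility at time $t$ is given by $\sigma_t^2=\Xi_{tt}$, and the predictability is $H=\lim_{\tau\to\infty}\tau^{-2}\sum_{t,t'<\tau}\Xi_{tt'}$. The strategy frequencies of agent $i$, and the entropy of a frequency vector, are
\be
f^i_a(\tau)=\frac1\tau\sum_{t<\tau}\delta_{a,a_i(t)},\qquad h(f)=-\sum_af_a\ln f_a.
\ee
All limits $N\to\infty$ are limits in probability. They exist by Proposition \ref{prop:eff} below.

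Finally, let $m$ be the expected maximum of $S$ independent standard Gaussians. The Gumbel limit theorem, with convergence of means \cite{LLR,Pick}, gives for a standard Gaussian $z$
\be
\lim_{S\to\infty}S\,\Prob(z\geq m)=\rme^{-0.5772\ldots},\qquad m^2=2\ln S-O(\ln\ln S).
\label{eq:gumbel}
\ee
In particular $\ln S\leq m^2\leq2\ln S$ for large $S$.

\section{The solution for large $S$}

\begin{theorem}\label{thm:1}
There are absolute constants $K'$ and $S_0$ such that, for $\Delta=0$ and all $S\geq S_0$, $\alpha>0$ and $t\geq1$,
\be
\left|\frac{\sigma_t^2}{1+2\ln S/\alpha}-1\right|\leq K'\sqrt{\frac{\ln\ln S}{\ln S}}.
\ee
\end{theorem}

The detailed solution holds in a window of parameters. Put
\be
W=m+\alpha/m+\Delta,\qquad D=\alpha m^2/W^2.
\ee
For a large constant $K$, the window is
\be
D\geq K\ln\ln S,\qquad\mbox{and}\qquad(\Delta\leq m/4~\mbox{ or }~\alpha\geq m).
\label{eq:window}
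\ee
For $\Delta=0$ it contains the range $4K\ln\ln S\leq\alpha\leq m^4/(4K\ln\ln S)$. For large $S$ it also contains the regime where $\alpha$ is of order $\ln S$ and $\Delta=O(\sqrt{\ln S})$. There $D$ is of order $\ln S$.

Let $\kappa$ solve the cubic equation
\be
(m^2-\kappa^2\Delta^2)(2-\kappa)=\alpha\kappa,\qquad0<\kappa<\min\{2,m/\Delta\}.
\label{eq:cubic}
\ee
On this interval the left-hand side decreases to zero and the right-hand side increases from zero, so there is exactly one solution. Define
\be
\sigma^2=\frac{2}{2-\kappa},\qquad w=\frac m\kappa,\qquad r^2=w^2-\Delta^2=\frac{\alpha}{\kappa(2-\kappa)}.
\label{eq:wr}
\ee
For $b\in\R^S$ and a standard Gaussian vector $\zeta\in\R^S$, define also
\be
f^\star_a(b)=\Prob\Big(a=\argmax_{a'}[\Delta b_{a'}+r\zeta_{a'}]\Big).
\ee

\begin{theorem}\label{thm:2}
There are absolute constants $K,K',c_0,S_0>0$ such that the following holds whenever $S\geq S_0$ and (\ref{eq:window}) is satisfied.
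\begin{itemize}
\item[(i)] The predictability is $H=0$. For all $t\geq5\ln S$ and $\ell\geq1$,
\be
\fl\qquad\qquad
|\sigma_t^2-\sigma^2|\leq\rme^{-c_0D},\qquad
\Big|\Xi_{t+\ell,t}+\frac{\kappa(1-\kappa)^{\ell-1}}{2-\kappa}\Big|\leq\rme^{-c_0D}.
\ee
\item[(ii)] For all $t\neq t'$ one has $C_{tt'}\leq\rme^{-c_0D}$.
\item[(iii)] The strategy frequencies obey
\be
\limsup_{\tau\to\infty}\lim_{N\to\infty}\frac1N\sum_{ia}|f^i_a(\tau)-f_a^\star(b_i)|\leq\rme^{-c_0D}.
\ee
\item[(iv)] The excess volatility and the frequency entropy are related by
\be
\fl\qquad\qquad
\limsup_{\tau\to\infty}\Big|\alpha(\sigma^2-1)-\lim_{N\to\infty}\frac2N\sum_ih(f^i(\tau))\Big|\leq K'\ln\ln S.
\ee
\end{itemize}
\end{theorem}

For $\Delta=0$ these formulae give $\sigma^2=1+m^2/\alpha$ and $f^\star_a=1/S$. We will see that $w\leq W$, so $\alpha(\sigma^2-1)\geq\alpha\kappa/2\geq D/2$. The error in (iv) is therefore of lower order whenever $D/\ln\ln S\to\infty$.

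\section{The effective agent in terms of innovations}

We describe the market by vectors in a space with orthonormal basis $e_0,e_1,\ldots$, where $e_t$ is the new direction explored by the bid vector at time $t$. The effective agent carries independent standard Gaussian vectors $b,\xi(0),\xi(1),\ldots\in\R^S$. For a market vector $x$ we write $\xi[x]=\sum_k(x\cdot e_k)\xi(k)$. Let $\cF_t$ be generated by $b,\xi(0),\ldots,\xi(t-1)$. Let $\cH$ be the Hilbert space of $\R^S$-valued random variables, with $\bra X,X'\ket=\E\sum_aX_aX'_a$ and norm $\|\cdot\|$.

The active strategy $a(t)$ is encoded by the unit vector $s(t)\in\cH$ with components $s_a(t)=\delta_{a,a(t)}$. Let $\phi_0,\phi_1,\ldots$ be the Gram--Schmidt orthonormalization of $s(0),s(1),\ldots$, and let $U$ be the isometry with $Ue_k=\phi_k$. Starting from $y_0=0$ and $a(0)=\argmax_a\,b_a$, define recursively
\begin{eqnarray}
M_t=\sum_{k<t}\bra s(t),\xi(k)\ket e_k,\qquad n_t=\sqrt\alpha\,U^{-1}s(t),\label{eq:eff1}\\
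g_t=M_t+n_t,\qquad y_{t+1}=y_t-g_t,\label{eq:eff2}\\
v(t)=\Delta b+\xi[y_t]+\sqrt\alpha\,Uy_t,\qquad a(t)=\argmax_a\,v_a(t)\quad(t\geq1).\label{eq:eff3}
\end{eqnarray}
The vectors $M_t,n_t,g_t,y_t$ are deterministic, and $y_t$ lies in the span of $e_0,\ldots,e_{t-1}$. Thus $s(t)$ is $\cF_t$-measurable and $Uy_t$ is $\cF_{t-1}$-measurable.

The recursion never degenerates. Indeed, by induction $y_t\cdot e_{t-1}=-\sqrt\alpha\bra s(t-1),\phi_{t-1}\ket\neq0$. Given $\cF_{t-1}$, the vector $v(t)$ is then a nondegenerate Gaussian. Its maximum is almost surely unique, and $s(t)$ is not a linear combination of its predecessors.

\begin{proposition}\label{prop:eff}
Fix $S\geq2$, $\alpha>0$, $\Delta\geq0$ and $T$. For the game (\ref{eq:game}) one has $\Xi_{tt'}=g_t\cdot g_{t'}/\alpha$. As $N\to\infty$, the empirical distribution of $(b_i,a_i(0),\ldots,a_i(T))$ converges weakly, in probability, to the law of $(b,a(0),\ldots,a(T))$.
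\end{proposition}

The proof is in \ref{app:eff}. Two bounds follow at once. First, $M_t\cdot x=\E\,\xi_{a(t)}[x]\leq m|x|$ for all $x$, and $|n_t|=\sqrt\alpha$. Hence
\be
|\sigma_t-1|\leq m/\sqrt\alpha.
\label{eq:crude1}
\ee
Second, for $\Delta=0$ and $t\geq1$ we have $g_t\cdot y_t=\E\max_av_a(t)\geq(m-\sqrt\alpha)|y_t|$. Together with (\ref{eq:crude1}) this gives
\be
|\sigma_t-m/\sqrt\alpha|\leq1\qquad(\Delta=0,~t\geq1).
\label{eq:crude2}
\ee
These bounds fix the leading order of $\sigma_t$ when $\alpha/m^2$ is very large or very small. The work lies in the range between.

\section{The strategy repetition problem}

For $t\geq1$ put $r_t=|y_t|$, $w_t^2=\Delta^2+r_t^2$ and $\kappa_t=m/w_t$. We split the valuations into a Gaussian part and a self-interaction:
\be
\fl\qquad
v(t)=w_tz(t)+X(t),\qquad z(t)=\frac{\Delta b+\xi[y_t]}{w_t},\qquad X(t)=\sqrt\alpha\,Uy_t.
\ee
We also set $z(0)=b$ and $r_0=\kappa_0=0$. The $z_a(\cdot)$ are $S$ independent copies of a Gaussian process of unit variance. Let $\bar a(t)=\argmax_a\,z_a(t)$ be the strategy that would be played without self-interaction. Regressing $\xi[x]$ on $z(t)$ gives
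\be
\E\,\xi_{\bar a(t)}[x]=\kappa_t\,y_t\cdot x.
\label{eq:regress}
\ee

Suppose that $a(t)=\bar a(t)$ always, and that no strategy were ever played twice. Then $g_t=\kappa_ty_t+\sqrt\alpha\,e_t$, and so $r_{t+1}=\Psi(r_t)$ with
\be
\Psi(\rho)=\sqrt{\psi(\rho)^2+\alpha},\qquad\psi(\rho)=\rho-\frac{m\rho}{\sqrt{\rho^2+\Delta^2}},\qquad\psi(0)=0.
\ee
By (\ref{eq:wr}), $r$ is a fixed point of $\Psi$. This is the origin of the cubic equation.

The self-interaction is not small, however. Playing a strategy lowers its valuation by about $\alpha$, which for $\alpha\sim m^2$ is comparable to the winning valuation. If $\kappa>1$, this kick changes sign one step later and then favours playing the same strategy again. Repetitions produce correlated noise, which could in turn produce more repetitions. We must show that this feedback stays weak forever. We measure it by
\be
q_t=\Prob(a(t)\neq\bar a(t)),\qquad\pi_t=\big\|\E[s(t)|\cF_{t-1}]\big\|.
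\ee

From now on assume (\ref{eq:window}), with $K$ and $S_0$ large. We use the abbreviations
\be
\fl\qquad
\theta=\frac{\alpha}{W^2}\leq\frac14,\qquad\eta=10^{-6}m\theta,\qquad
\eps=\rme^{-m\eta}=\rme^{-10^{-6}D},\qquad L=\lceil m^2\rceil.
\ee

\begin{proposition}\label{prop:main}
For all $t\geq1$ one has $q_t\leq\eps^{1/2}$ and $\pi_t\leq\eps^{1/4}$.
\end{proposition}

We write $A\lesssim B$, or $A=\Ot(B)$, if $|A|\leq m^nB$ for an absolute constant $n$. For vectors this refers to the norm. The constant $n$ never depends on time or on $K$. Since $\eps\leq(\ln S)^{-10^{-6}K}$, any fixed positive power of $\eps$ beats any fixed power of $m$ once $K$ is large. Condition (\ref{eq:window}) also gives
\be
\fl\qquad
1\leq\alpha\leq m^4,\qquad W\leq m^3,\qquad\theta\geq m^{-2},\qquad\eta\geq m^{-1},\qquad\rme^{-\theta L/40}\leq\eps.
\ee
We will need two preliminary lemmas. The first is proved in \ref{app:gauss}.

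\begin{lemma}\label{lem:gauss}
Let $z_1,\ldots,z_S$ be independent standard Gaussians.
\begin{itemize}
\item[(a)] With probability $1-\Ot(\eps)$ one has $m-\eta/4\leq\max_az_a\leq m+\eta$.
\item[(b)] The two largest $z_a$ differ by at most $\gamma$ with probability at most $m\gamma+\gamma^2/2$.
\item[(c)] If $\Prob(E)\leq\eps^{1/2}$, then $\E[1_E\max_a|z_a|]\lesssim\eps^{1/2}$.
\item[(d)] Let $z,z'$ be jointly Gaussian and standard, with correlation $1-d$. If $d\geq\theta/100$ and $k\leq0.95\,md$, then $S\,\Prob(z\geq m-\eta,~z'+k\geq m-\eta)\lesssim\eps^5$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:map}
One has $r\leq w\leq W$. For $0\leq\rho\leq3W$,
\be
|\psi(\rho)|\leq\rme^{-\theta/20}\Psi(\rho),\qquad|\Psi(\rho)-r|\leq\rme^{-\theta/20}|\rho-r|.
\ee
\end{lemma}

\pf If $\kappa\geq1$, then $w\leq m$. If $\kappa<1$, then (\ref{eq:wr}) gives $w^2\leq\Delta^2+\alpha w/m$, so $w\leq\Delta+\alpha/m$.

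Next, $|\psi(\rho)|\leq\max\{\rho,m\}\leq3W$. On $[-3W,3W]$ the slope $x/\sqrt{x^2+\alpha}$ of $\sqrt{x^2+\alpha}$ has modulus at most $(1+\theta/9)^{-1/2}\leq\rme^{-\theta/20}$. This gives the first inequality, and reduces the second to $|\psi(\rho)-\psi(r)|\leq|\rho-r|$. The function $\psi$ is convex on $[0,\infty)$ and its chords have slope at most 1. The chord from $0$ to $r$ has slope $1-\kappa>-1$. By convexity, no chord with an endpoint at $r$ has a smaller slope. \qed

\section{Solution of the strategy repetition problem}

We prove Proposition \ref{prop:main} by induction. Throughout this section we fix $t\geq1$ and assume that
\be
q_j\leq\eps^{1/2},\qquad\pi_j\leq\eps^{1/4}\qquad\mbox{for }1\leq j<t.
\label{eq:hyp}
\ee
For $t=1$ this assumption is empty. The argument has four stages.

\subsection{The market and the self-interaction up to time $t$}

For $0\leq j<u$ define the propagator $\lambda_{uj}=\prod_{j<i<u}(1-\kappa_i)$, with $\lambda_{u,u-1}=1$.

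\begin{lemma}\label{lem:market}
For $0\leq j<u\leq t$ one has $1/2\leq r_u\leq w_u\leq4W$, and
\begin{eqnarray}
g_j=\kappa_jy_j+\sqrt\alpha\,e_j+\Ot(\eps^{1/4}),\label{eq:g}\\
r_u=\Psi(r_{u-1})+\Ot(\eps^{1/4}),\qquad|r_u-r|\leq r\rme^{-\theta u/20}+\Ot(\eps^{1/4}),\label{eq:r}\\
|\lambda_{uj}|\lesssim\rme^{-\theta(u-j)/40},\qquad y_u=-\sqrt\alpha\sum_{i<u}\lambda_{ui}e_i+\Ot(\eps^{1/4}),\label{eq:y}\\
X(u)=-\alpha\sum_{u-L\leq i<u}\lambda_{ui}s(i)+\Ot(\eps^{1/2}).\label{eq:X}
\end{eqnarray}
The sums run over $i\geq0$, and the last error is measured in $\cH$.
\end{lemma}

\pf Put $\omega_j=M_j-\kappa_jy_j$. By (\ref{eq:regress}), $\omega_j\cdot x=\E(\xi_{a(j)}[x]-\xi_{\bar a(j)}[x])$. Lemma \ref{lem:gauss}(c), applied to $\xi[x]$ with $|x|=1$, gives $|\omega_j|\lesssim\eps^{1/2}$.

For $j\geq1$ the vectors $s(0),\ldots,s(j-1)$ are $\cF_{j-1}$-measurable, so the projection of $s(j)$ on their span has norm at most $\pi_j$. Hence $|n_j-\sqrt\alpha\,e_j|=\sqrt\alpha\,\|s(j)-\phi_j\|\leq\sqrt{2\alpha}\,\pi_j$. Also $n_0=\sqrt\alpha\,e_0$. This proves (\ref{eq:g}).

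Since $e_j\perp y_j$, the first part of (\ref{eq:r}) follows, and with it $r_u\geq1/2$. The second part follows from Lemma \ref{lem:map} by induction on $u$, because the errors add up to a geometric series with ratio $\rme^{-\theta/20}$. This induction keeps $r_u\leq3W$, and hence $w_u\leq4W$.

Lemma \ref{lem:map} also gives $|1-\kappa_i|r_i=|\psi(r_i)|\leq\rme^{-\theta/40}r_{i+1}$. Multiplying these inequalities, we get $|\lambda_{uj}|\leq(r_u/r_{j+1})\rme^{-\theta(u-j-1)/40}$. In particular $\sum_j|\lambda_{uj}|\lesssim1$. Finally, (\ref{eq:eff2}) is solved exactly by
\be
y_u=-\sum_{i<u}\lambda_{ui}(n_i+\omega_i).
\ee
This gives (\ref{eq:y}). To get (\ref{eq:X}), apply $\sqrt\alpha\,U$ and use the exact identity $Un_i=\sqrt\alpha\,s(i)$. The terms with $i<u-L$ contribute $\Ot(\eps)$. \qed

The error in (\ref{eq:X}) is linear in the assumed bound on the $q_j$, and does not involve the $\pi_j$. Chebyshev's inequality will square it, which is what allows the induction to close.

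\subsection{A single kick is too weak}

By (\ref{eq:X}), a play at time $j$ adds $k_{uj}=-\alpha\lambda_{uj}/w_u$ to the rescaled valuation $v_a(u)/w_u$. We show that the Gaussian part typically loses more than this in the meantime.

\begin{lemma}\label{lem:kick}
For $0\leq j<u\leq t$, let $1-d$ be the correlation of $z_a(j)$ and $z_a(u)$. Then $d\geq\theta/100$ and $k_{uj}\leq0.95\,md$.
\end{lemma}

\pf Write $\lambda=\lambda_{uj}$ and $\Lambda=\sum_{j\leq i<u}\lambda_{ui}^2\geq1$. The variable $z_a(j)$ is independent of the $\xi(i)$ with $i\geq j$. Therefore, by (\ref{eq:y}),
\be
2d\geq1-(1-d)^2\geq\frac{1}{w_u^2}\sum_{i\geq j}(y_u\cdot e_i)^2\geq0.999\,\frac{\alpha\Lambda}{w_u^2}.
\ee
This gives $d\geq\theta/100$. The second claim is trivial if $\lambda\geq0$. If $\lambda<0$, it suffices to show that
\be
\kappa_u\Lambda\geq2.11\,|\lambda|.
\label{eq:margin}
\ee

So let $\lambda<0$. Then $u\geq j+2$ and $\Lambda\geq1+\lambda^2$. We have $w_1^2=\Delta^2+\alpha$, and (\ref{eq:r}) gives, with some $0\leq\gamma\lesssim\eps^{1/4}$,
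\be
w_1^2-\gamma\leq w_{i+1}^2\leq w_1^2+(m-w_i)^2+\gamma\qquad(1\leq i<u).
\label{eq:wrec}
\ee
Since $\lambda<0$, some $w_i$ is below $m$, so $w_1^2\leq m^2+\gamma$. It follows by induction that $w_i\leq1.01m$ for all $1\leq i\leq u$. Indeed, if $w_i\leq m$, then $w_{i+1}^2\leq w_i^2+(m-w_i)^2+2\gamma\leq m^2+2\gamma$. If $m<w_i\leq1.01m$, then $w_{i+1}^2\leq1.0001m^2+2\gamma$. In particular $\kappa_u\geq1/1.01$. There are now three cases.
\begin{itemize}
\item $w_{u-1}\leq m/3$. Then $|\lambda_{u,u-2}|\geq2$. If $j=u-2$, then $\Lambda=1+\lambda^2\geq2.5|\lambda|$. If $j<u-2$, then $\Lambda\geq4+\lambda^2\geq4|\lambda|$.
\item $w_1\geq2m/3$. Then $|1-\kappa_i|\leq0.51$ for $1\leq i\leq u$. Hence $|\lambda|\leq0.51$ and $\Lambda\geq2.4|\lambda|$.
\item Neither holds. Then (\ref{eq:wrec}) gives $w_u^2\leq8m^2/9+\gamma$. Hence $\kappa_u\geq1.06$, while $\Lambda\geq2|\lambda|$.
\end{itemize}
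In each case (\ref{eq:margin}) holds. \qed

\subsection{Candidates cannot be predicted}

Call $a$ a {\em candidate} at time $u$ if $z_a(u)\geq m-\eta$. Let $p_a(u)$ be the conditional probability of this event given $\cF_{u-1}$. Let $Y_u$ be the sum of $|X_a(u)|/w_u$ over all candidates at time $u$.

\begin{lemma}\label{lem:pred}
For $1\leq u\leq t$ one has $\|p(u)\|\lesssim\eps^{5/2}$ and $\E Y_u\lesssim\eps^{5/2}$.
\end{lemma}

\pf We have $\|p(u)\|^2=S\,\Prob(z\geq m-\eta,~z'\geq m-\eta)$, where $z=z_1(u)$ and $z'$ is obtained from $z$ by resampling $\xi(u-1)$. Their correlation is $1-d$, with $d=(y_u\cdot e_{u-1})^2/w_u^2\geq\theta/100$ by (\ref{eq:y}). The first bound is Lemma \ref{lem:gauss}(d) with $k=0$. Since $X(u)$ is $\cF_{u-1}$-measurable and $\|X(u)\|=\sqrt\alpha\,r_u$, the Cauchy--Schwarz inequality gives $\E Y_u\leq\sqrt\alpha\,\|p(u)\|$. \qed

\subsection{The active strategy is a candidate}

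It remains to exclude that a strategy wins through its self-interaction, possibly after many accumulated kicks.

\begin{lemma}\label{lem:cand}
The probability $\beta_t$ that $a(t)$ is not a candidate at time $t$ obeys $\beta_t\lesssim\eps$.
\end{lemma}

\pf Let $I$ be the set of times from $\max\{0,t-3L^2\}$ to $t$. Let $G$ be the event that $\max_ab_a\leq m+\eta$ and that, for every $u\in I$, the strategy $a=a(u)$ satisfies
\be
z_a(u)+\sum_{u-L\leq j<u}k_{uj}s_a(j)\geq m-\eta.
\label{eq:play}
\ee
We claim that $\Prob(G)=1-\Ot(\eps)$. The conditions on $b$ and at $u=0$ are covered by Lemma \ref{lem:gauss}(a). For $u\geq1$, Lemmas \ref{lem:gauss}(a) and \ref{lem:pred} give $\max_az_a(u)\geq m-\eta/4$ and $Y_u\leq\eta/4$ with probability $1-\Ot(\eps)$. In that case $\max_av_a(u)/w_u\geq m-\eta/2$. By Chebyshev's inequality, the error vector in (\ref{eq:X}) has length above $\eta w_u/2$ with probability $\Ot(\eps)$. A union bound over $I$ proves the claim.

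Suppose that $G$ holds and that $a=a(t)$ is not a candidate. List the times at which $a$ was played, going backwards from $t$ for as long as consecutive ones are at most $L$ apart. By (\ref{eq:play}) the list has at least two entries. Let $j<u$ be its two earliest entries.

\vspace*{2mm}\noindent{\em Case 1: $j\in I$.} There is no play of $a$ in $[j-L,j)$, and the only one in $[u-L,u)$ is at $j$. So (\ref{eq:play}) gives
\be
z_a(j)\geq m-\eta,\qquad z_a(u)+k_{uj}\geq m-\eta.
\ee
By Lemmas \ref{lem:kick} and \ref{lem:gauss}(d), the probability that this happens for some $a$ and some $j<u$ in $I$ is $\Ot(\eps^5)$.

\vspace*{2mm}\noindent{\em Case 2: $j\notin I$.} Then $t>3L^2$, and any $L$ consecutive times in $I$ include a play of $a$. Choose a play time $u_i\in(t-(2i+1)L,\,t-2iL]$ for each $i=0,\ldots,L-1$. These times exceed $2L$ and are more than $L$ apart.

At times from $L$ to $t$, the quantities $r_u,w_u,\kappa_u$ are within $\Ot(\eps^{1/4})$ of $r,w,\kappa$, by (\ref{eq:r}). Put $\nu=\max\{\kappa-1,0\}<1$. At $u=u_i$ the sum in (\ref{eq:play}), multiplied by $w_u$, is then at most
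\be
\alpha(\nu+\nu^3+\nu^5+\ldots)+\Ot(\eps^{1/4})=\nu r^2+\Ot(\eps^{1/4}).
\ee
Define $\Gamma=m(w-\Delta)-\nu r^2$. From (\ref{eq:wr}),
\be
\Gamma=\frac{(1-|1-\kappa|)\,r^2}{2}+\frac{\kappa r^4}{2(w+\Delta)^2}\geq\frac\alpha4+\frac{\kappa r^4}{8w^2}.
\label{eq:Gamma}
\ee
Since $b_a\leq m+\eta$ and $\eta w\leq10^{-6}\alpha$, condition (\ref{eq:play}) forces
\be
\xi_a[y_{u_i}]\geq\Gamma-2\eta w-\Ot(\eps^{1/4})\geq\Gamma/2\qquad\mbox{for all }i.
\label{eq:many}
\ee

The level $\Gamma$ is many standard deviations high. By (\ref{eq:window}), one of the following applies.
\begin{itemize}
\item $\Delta\leq m/4$. Since $w>m/2$, we have $r^2\geq3w^2/4$, and (\ref{eq:Gamma}) gives $\Gamma/r\geq m/13$.
\item $\alpha\geq m$ and $\kappa>1$. Then $\Gamma/r\geq m/(4r)+r^3/(8m^2)\geq m^{1/4}/8$.
\item $\kappa\leq1$. Then $\Gamma\geq\kappa r^2/2$ and $\Gamma\geq\alpha/4$, so $\Gamma^2/r^2\geq\kappa\alpha/8\geq D/8$.
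\end{itemize}
In all cases $\Gamma^2/r^2\geq16(\ln L+2)$ when $K$ and $S_0$ are large. Moreover, (\ref{eq:y}) implies
\be
|y_u\cdot y_{u'}|\lesssim\eps^{1/4}\qquad\mbox{for }u'+L\leq u\leq t.
\label{eq:decor}
\ee
For fixed $a$ and fixed times $u_i$, the Gaussian variable $\sum_i\xi_a[y_{u_i}]$ therefore has variance at most $2Lr^2$. Hence (\ref{eq:many}) has probability at most $\exp(-L\Gamma^2/16r^2)\leq L^{-L}\rme^{-2L}$. There are $SL^L$ choices of $a$ and the times. So case 2 has probability at most $S\rme^{-2L}\leq\rme^{-L}\leq\eps$. \qed

We can now close the induction. If $a(t)$ is a candidate different from $\bar a(t)$, then $\bar a(t)$ is a candidate too, and the two largest $z_a(t)$ differ by at most $Y_t$. By Lemmas \ref{lem:gauss}(b), \ref{lem:pred} and \ref{lem:cand},
\be
q_t\leq\beta_t+m\eps+\eps^2/2+\Prob(Y_t>\eps)\lesssim\eps.
\ee
Splitting $s(t)$ according to whether $a(t)$ is a candidate gives
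\be
\pi_t\leq\|p(t)\|+\sqrt{\beta_t}\lesssim\eps^{1/2}.
\ee
The implied constants do not depend on $t$. For large $K$ we thus obtain (\ref{eq:hyp}) at time $t$, which proves Proposition \ref{prop:main}. In particular, Lemma \ref{lem:market} and (\ref{eq:decor}) hold at all times.

\section{The stationary state}

We now prove the two theorems. Every error in Theorem \ref{thm:2}(i)--(iii) will be $\Ot(\eps^{1/8})$, so one may take $c_0=10^{-7}$.

\subsection{Volatility and correlations}

Adjoin further orthonormal vectors $e_j$ for $j<0$. Lemma \ref{lem:map} gives $|1-\kappa|\leq\rme^{-\theta/20}$. For $t>2L$, and hence for $t\geq5\ln S$, equations (\ref{eq:r}) and (\ref{eq:y}) therefore yield
\be
y_t=-\sqrt\alpha\sum_{j=-\infty}^{t-1}(1-\kappa)^{t-1-j}e_j+\Ot(\eps^{1/4}).
\ee
So $y_t\cdot y_{t'}=r^2(1-\kappa)^{|t-t'|}+\Ot(\eps^{1/4})$ for $t,t'>2L$. Inserting $g_t=y_t-y_{t+1}$, we find
\be
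\fl\qquad
\alpha\Xi_{tt}=2\kappa r^2+\Ot(\eps^{1/4}),\qquad
\alpha\Xi_{t+\ell,t}=-\kappa^2r^2(1-\kappa)^{\ell-1}+\Ot(\eps^{1/4}).
\ee
Also $H=\lim_{\tau\to\infty}|y_\tau|^2/(\alpha\tau^2)=0$, since $|y_\tau|\leq4W$. With (\ref{eq:wr}) this proves Theorem \ref{thm:2}(i). For $t'<t$ we have $C_{tt'}=\bra s(t),s(t')\ket\leq\pi_t$, which proves (ii).

To prove Theorem \ref{thm:1}, let $\Delta=0$. Then $\kappa_tr_t=m$ for every $t\geq1$. Inside the window, (\ref{eq:g}) gives $\alpha\sigma_t^2=\alpha+m^2+\Ot(\eps^{1/4})$, even during the transient. Since $D\geq\frac14\min\{\alpha,m^4/\alpha\}$, outside the window either $\alpha<4K\ln\ln S$ or $\alpha>m^4/(4K\ln\ln S)$. We use (\ref{eq:crude2}) in the first case and (\ref{eq:crude1}) in the second. Both give $\sigma_t^2=1+m^2/\alpha$ with relative error $O(\sqrt{\ln\ln S}/m)$. Theorem \ref{thm:1} follows from (\ref{eq:gumbel}).

\subsection{Strategy frequencies}

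We return to general $\Delta$, under (\ref{eq:window}). For $t\geq L$ put $\zeta(t)=\xi[y_t]/r_t$ and $\tilde a(t)=\argmax_a[\Delta b_a+r\zeta_a(t)]$. If $\tilde a(t)\neq\bar a(t)$, the two largest $z_a(t)$ differ by at most $2|r_t-r|\max_a|\zeta_a(t)|/w_t$. This quantity has mean $\Ot(\eps^{1/4})$. Markov's inequality, Lemma \ref{lem:gauss}(b) with $\gamma=\eps^{1/8}$, and Proposition \ref{prop:main} give
\be
\Prob(a(t)\neq\tilde a(t))\lesssim\eps^{1/8}.
\label{eq:tilde}
\ee

Now condition on $b$. The event $\tilde a(t)=a$ says that $\zeta(t)$ lies in a fixed set $B_a$ of Gaussian measure $f_a^\star=f_a^\star(b)$. By (\ref{eq:decor}), for $|t-t'|\geq L$ the cross-covariance of $\zeta(t)$ and $\zeta(t')$ is $\rho$ times the identity, where $|\rho|\leq\gamma$ for a fixed $\gamma\lesssim\eps^{1/4}$. For such a pair, Gaussian hypercontractivity \cite{Nelson} states that
\be
\Prob(\zeta(t)\in B_a,~\zeta(t')\in B_a)\leq(f_a^\star)^{2/(1+|\rho|)}\leq(f_a^\star)^{2-2\gamma}.
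\ee
Let $\tilde f_a(\tau)$ be the fraction of times in $[L,\tau)$ at which $\tilde a(t)=a$. It has conditional mean $f_a^\star$, and conditional variance at most $(f_a^\star)^2[(f_a^\star)^{-2\gamma}-1]+2L/(\tau-L)$. By the Cauchy--Schwarz inequality and concavity,
\be
\fl\qquad
\limsup_{\tau\to\infty}\E\sum_a|\tilde f_a(\tau)-f_a^\star|
\leq\E\Big[\sum_a(f_a^\star)^{1-2\gamma}-1\Big]^{1/2}\leq(S^{2\gamma}-1)^{1/2}\lesssim\eps^{1/8}.
\ee
Together with (\ref{eq:tilde}) and Proposition \ref{prop:eff}, this proves Theorem \ref{thm:2}(iii).

\subsection{Frequency entropy}

Fano's inequality, applied to an optimal coupling, gives $|h(f)-h(f')|\leq\ln2+\frac12\ln S\sum_a|f_a-f'_a|$. By the previous subsection, for large $\tau$ the average entropy of the agents is therefore within $O(1)$ of $\bar h=\E\,h(f^\star(b))$.

Let $a=\argmax_{a'}[\Delta b_{a'}+r\zeta_{a'}]$, with $b$ and $\zeta$ independent standard Gaussian vectors. Then $a$ is uniform, and $\bar h$ is its conditional entropy given $b$. In terms of mutual information,
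\be
{\cal I}(a;\zeta)\leq{\cal I}(a;\zeta|b)=\bar h=\ln S-{\cal I}(a;b).
\ee
For a standard Gaussian vector $\zeta$ and any random index $a$ one has ${\cal I}(a;\zeta)\geq\frac12(\E\zeta_a)^2$ \cite{RZ}. Regression gives $\E\zeta_a=mr/w$ and $\E b_a=m\Delta/w$. Hence
\be
\frac{m^2r^2}{2w^2}\leq\bar h\leq\frac{m^2r^2}{2w^2}+\ln S-\frac{m^2}{2}.
\ee
Since $m^2r^2/w^2=\kappa^2r^2=\alpha(\sigma^2-1)$, part (iv) follows from (\ref{eq:gumbel}). This completes the proof of Theorem \ref{thm:2}.

\section{Application to MGs with $\alpha$ of order $\ln S$}

Let $\alpha=\hat\alpha m^2$ and $\Delta=\hat\Delta m$, with $\hat\alpha>0$ and $\hat\Delta\geq0$ fixed. Theorem \ref{thm:2} applies for large $S$, and $\rme^{-c_0D}$ decays as a power of $S$. The cubic equation no longer contains $S$:
\be
(1-\kappa^2\hat\Delta^2)(2-\kappa)=\hat\alpha\kappa.
\label{eq:scaled}
\ee

For unbiased initial conditions the stationary state is, as $S\to\infty$,
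\be
\sigma^2=1+\frac{1}{\hat\alpha},\qquad
\Xi_{t+\ell,t}=-\frac{1}{\hat\alpha}\Big(\frac{\hat\alpha-1}{\hat\alpha+1}\Big)^{\ell-1},\qquad f_a^\star=\frac1S.
\ee
For $\hat\alpha>1$ the bids are anticorrelated at every lag. For $\hat\alpha<1$ their covariance alternates in sign, and for small $\hat\alpha$ the market performs large period-two oscillations that stay coherent for about $1/(2\hat\alpha)$ steps. Individual agents nevertheless almost never repeat a strategy at any given lag. The restriction to one or two strategies observed in \cite{SC} therefore does not extend to this part of the nonergodic regime, and it does not follow from the market oscillation alone.

For biased initial conditions, $\kappa$ and $\sigma^2$ decrease strictly with $\hat\Delta$, so the stationary state does depend on the start. The effective number of strategies in use is
\be
\rme^{\bar h}=S^{\,\hat\alpha(\sigma^2-1)+o(1)}=S^{\,1-\kappa^2\hat\Delta^2+o(1)}.
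\ee
Lower volatility thus goes with a smaller repertoire per agent. If we let $\hat\alpha\to0$ after $S\to\infty$, then (\ref{eq:scaled}) gives $\kappa\to\min\{2,1/\hat\Delta\}$, and
\be
\fl\qquad
\hat\alpha\sigma^2\to1-4\hat\Delta^2\quad(\hat\Delta<1/2),\qquad
\sigma^2\to\frac{2\hat\Delta}{2\hat\Delta-1}\quad(\hat\Delta>1/2).
\ee
The critical bias $\hat\Delta=1/2$ separates diverging from bounded volatility. It is the large $S$ counterpart of the critical bias found in \cite{HC} for $S=2$ and $\alpha\to0$, although here the lower branch stays above the random trading value $\sigma=1$.

\section{Discussion}

For large $S$ we have obtained the leading order of the unbiased volatility curve at all $\alpha$. In the window (\ref{eq:window}) we have also found the nonergodic stationary state, including its non-persistent correlations. The state is simple because the top of an agent's ranking is renewed faster than the self-interaction can reinforce it. Each bid vector is then the sum of a systematic part, with squared length about twice the frequency entropy, and a nearly orthogonal noise with squared length $\alpha$.

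The results are asymptotic. The constants in the proof are very large, so it makes no quantitative prediction for the values $S\leq6$ simulated in \cite{SC}. It does not cover decision noise, non-Gaussian biases, or the limit $t\to\infty$ at fixed $N$.

Two parts of the large $S$ phase diagram remain open. For $\alpha$ between about $(\ln S)^2$ and $\alpha_c(S)$, Theorem \ref{thm:1} says only that $\sigma\to1$. There we expect the self-interaction to change the active strategy at most steps, so finding $\sigma-1$ will need a different argument. For fixed $\alpha$, the theorem gives the leading volatility but not the frequencies. If unbiased agents do lock onto two strategies at small $\alpha$ for every $S$, then by Theorem \ref{thm:2} this behaviour must cease by $\alpha=O(\ln\ln S)$. Whether it ends in a sharp transition inside the nonergodic regime is an open question.

\appendix

\section{The limit $N\to\infty$}
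\label{app:eff}

We prove Proposition \ref{prop:eff} by first treating a polynomial iteration, following \cite{Bolt,BM,BLM}, and then comparing it with the game. Here $S,\alpha,\Delta,T$ are fixed.

Give arrays $x=(x_{ia})$ the inner product $\bra x,x'\ket_N=N^{-1}\sum_{ia}x_{ia}x'_{ia}$. For $y\in\R^p$ define $(Ry)_{ia}=R^{ia}\cdot y$. The adjoint is $R^*x=N^{-1}\sum_{ia}x_{ia}R^{ia}$. For binary or Gaussian entries, the operator norm of $R$ is bounded by a constant with probability tending to one \cite[Theorem 4.4.5]{Ver}. With $s^N_{ia}(t)=\delta_{a,a_i(t)}$, the game reads
\be
A(t)/\sqrt N=R^*s^N(t),\qquad v^N(t)=\Delta b-RR^*\sum_{u<t}s^N(u).
\label{eq:gameN}
\ee

Let $P_0,\ldots,P_T$ be orthonormal in $\cH$, with $P_k$ a polynomial in $b,\xi(0),\ldots,\xi(k-1)$. Define vectors $e_k^N\in\R^p$ and arrays $\xi^N(k)$ by
\be
\fl\qquad
\sqrt\alpha\,e_k^N=R^*P_k^N-\sum_{j<k}\bra P_k,\xi(j)\ket e_j^N,\qquad
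\xi^N(k)=Re_k^N-\sqrt\alpha\,P_k^N,
\label{eq:poly}
\ee
where row $i$ of $P_k^N$ is $P_k$ evaluated at $(b_i,\xi_i^N(0),\ldots,\xi_i^N(k-1))$. We claim that, in probability, $e_j^N\cdot e_k^N\to\delta_{jk}$ and all empirical moments of $(b_i,\xi^N_i(0),\ldots,\xi_i^N(T))$ tend to those of independent standard Gaussians.

\vspace*{2mm}\noindent{\em The limits exist and are the same for binary and Gaussian entries.} Each quantity in the claim is a fixed linear combination of sums indexed by trees. Such a tree has $n$ agent vertices, each carrying a monomial in $b_i$, and $n-1$ pattern vertices of degree two. Each of its $2n-2$ edges carries an entry $R^{ia}_\mu$ with prescribed $a$. One sums the product of these factors over all labellings of the vertices, and divides by $N^n$.

A term has nonzero mean only if every entry in it occurs at least twice. Its labels then form a connected graph with at most $n-1$ edges, and so at most $n$ vertices. Only terms with $n$ distinct vertices survive as $N\to\infty$, and in these every entry occurs exactly twice. The mean therefore has a limit, which is the same for both entry distributions. In the second moment, the same count shows that only pairs of labellings with disjoint vertices survive. So the variance tends to zero.

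\vspace*{2mm}\noindent{\em The limits for Gaussian entries.} Reveal $b$ and then the products $R^*P_0^N,Re_0^N,R^*P_1^N,\ldots$ in order. Each vector to which $R$ or $R^*$ is applied is determined by what has been revealed before. Conditionally, the block of $R$ between the orthogonal complements of the vectors already used is therefore distributed as in an independent copy of $R$.

Assume the claim for indices below $k$. Then $P_0^N,\ldots,P_k^N$ are asymptotically orthonormal. For $j<k$, the component of $R^*P_k^N$ along $e_j^N$ is $\bra P_k^N,Re_j^N\ket_N\to\bra P_k,\xi(j)\ket$. Up to a vector of vanishing norm, the remainder has fresh independent Gaussian entries of variance $1/N$. Its squared length tends to $\alpha$, so $e_j^N\cdot e_k^N\to\delta_{jk}$ for $j\leq k$.

For $j\leq k$, the component of $Re_k^N$ along $P_j^N$ is $(R^*P_j^N)\cdot e_k^N\to\sqrt\alpha\,\delta_{jk}$. Hence $\xi^N(k)$ differs from a fresh standard Gaussian array by an array of vanishing norm. This gives weak convergence of the joint empirical distribution. All empirical moments are bounded in probability by the previous step, so they converge to the Gaussian moments. The claim follows.

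\vspace*{2mm}\noindent{\em Comparison with the game.} Polynomials are dense in Gaussian $L^2$. After Gram--Schmidt orthonormalization, we can thus choose the $P_k$ with $\|P_k-\phi_k\|\leq\gamma$ for any given $\gamma>0$. Write $\approx$ if the norm of the difference tends to zero in probability when first $N\to\infty$ and then $\gamma\to0$.

The effective quantities $s(t),v(t),\phi_k$ are almost everywhere continuous functions of $(b,\xi)$, of at most linear growth. Let $\hat s(t),\hat v(t),\hat\phi_k$ be the arrays obtained by evaluating them at $(b_i,\xi_i^N)$. By the claim, $\hat\phi_k\approx P_k^N$. Let $J$ be the linear map with $Je_k=e_k^N$. Expanding $s(t)=\sum_{k\leq t}\bra s(t),\phi_k\ket\phi_k$, and comparing (\ref{eq:poly}) with (\ref{eq:eff1})--(\ref{eq:eff3}), we obtain
\be
R^*\hat s(t)\approx Jg_t,\qquad\Delta b+RJy_t\approx\hat v(t).
\ee
Now $s^N(0)=\hat s(0)$. If $s^N(u)\approx\hat s(u)$ for all $u<t$, then (\ref{eq:gameN}) gives $v^N(t)\approx\hat v(t)$. The maximum of $v(t)$ is almost surely unique, so $s^N(t)\approx\hat s(t)$. By induction this holds for all $t\leq T$, and $A(t)/\sqrt N\approx Jg_t$. Since neither the game nor the effective process depends on $\gamma$, the proposition follows.

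\section{Gaussian estimates}
\label{app:gauss}

Here we prove Lemma \ref{lem:gauss}. A shift of the integration variable gives
\be
\fl\qquad
\Prob(z\geq m+x)\leq\rme^{-mx}\,\Prob(z\geq m),\qquad
\Prob(z\geq m-x)\geq\rme^{mx/2}\,\Prob(z\geq m)
\label{eq:shift}
\ee
for $0\leq x\leq m$. By (\ref{eq:gumbel}), $1/2\leq S\,\Prob(z\geq m)\leq1$ for large $S$.

(a) By (\ref{eq:shift}), the maximum exceeds $m+\eta$ with probability at most $\eps$. It is below $m-\eta/4$ with probability at most $\exp(-\eps^{-1/8}/2)\lesssim\eps$.

(b) Shifting $z_a$ by $\gamma$ in the $a$th term gives
\be
\fl\qquad
\sum_a\Prob\Big(z_a-\gamma>\max_{a'\neq a}z_{a'}\Big)=\E\,\rme^{-\gamma\max_az_a-\gamma^2/2}\geq1-m\gamma-\gamma^2/2.
\ee
The left-hand side is the probability that the two largest values differ by more than $\gamma$.

(c) The expectation is at most $3m\,\Prob(E)+S\,\E[|z|1_{|z|>3m}]$. The last term is at most $S\rme^{-9m^2/2}\leq\eps$.

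(d) The variable $Z=(39z+z')/40$ has variance $1-78d/1600$, and so standard deviation at most $1-39d/1600$. On the event in question,
\be
Z\geq m-\eta-\frac{38md}{1600}\geq m\Big(1-\frac{39d}{1600}\Big)+5\eta,
\ee
because $md/1600\geq6\eta$. Thus $Z$ is at least $m+5\eta$ standard deviations. By (\ref{eq:shift}), this has probability at most $\eps^5/S$.

\end{document}
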